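# The Cost of Minimality in Temporal-Causal Inference via Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a hidden temporal cause by a learner that keeps a smallest deterministic finite automaton (DFA) consistent with its data, as the TCIRL algorithm of Corazza et al. does. Such a hypothesis is unconstrained on label sequences that the environment cannot produce. We show that this freedom makes minimality expensive, even when a helpful teacher chooses the episodes. Let $n$ be the size of a smallest correct hypothesis. In one environment with eight states, exact minimality needs $2^{\Theta(n)}$ observations, and minimality up to a factor $1+\varepsilon$ needs $n^{\Theta(1/\varepsilon)}$. The upper bounds hold in every fixed environment. If the environment may grow polynomially with $n$, TCIRL can be forced to make $n^{\Theta(n)}$ re-inferences. Polynomial samples suffice if the futures of the environment are nested, or if a learner that knows the environment postpones minimization.

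## 1 Introduction

Reinforcement learning (RL) with history-dependent dynamics requires a memory of the past, and several methods learn this memory as an automaton. Corazza et al. [5] treat dynamics that change irreversibly once a hidden temporal cause has occurred. Their algorithm, TCIRL, stores the episodes that contradict its hypothesis and then synthesizes a smallest DFA consistent with them. Each such step is a *re-inference*. Their convergence proof bounds the number of re-inferences by the number of DFAs, while their two experiments need only 2.2 and 4.6 on average.

In their traffic experiment, the learned automata differ from the true one on sequences that end the episode. This difference is harmless for control. We ask whether it is harmless for learning. *Can a minimal hypothesis use its freedom on such sequences to stay too small, and for how long?*

As an example, suppose that each round of an episode applies a drug $x$ times and an antidote $y$ times, with $y\le x\le K$. The protocol guarantees that $x=y$ holds in every round or in none. The cause fires at the end of the episode if $x=y$ held in the first round. A correct DFA needs $K$ states. A much smaller DFA compares $x$ and $y$ modulo a small prime in each round, and it errs only if all these comparisons are fooled. On any sample of polynomial size, some choice of primes makes no error, so a minimal learner cannot return a correct DFA.

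We measure the cost of minimality by the smallest sample that makes a learner correct. A lower bound on this quantity holds for every exploration policy and every SAT solver. The paper has three contributions.

1. **Fixed environments.** The worst-case cost of exact minimality is $2^{\Theta(n)}$ (Theorem 1 and Proposition 1). If the hypothesis may exceed the minimum by a factor $1+\varepsilon$, the cost is $n^{\Theta(1/\varepsilon)}$ (Theorems 1 and 4, Corollary 3).
2. **Growing environments.** For a range of $B$ that extends to $n^{\Theta(n)}$, the hypothesis of TCIRL can have only $\Theta(\log B/\log\log B)$ states after $B$ re-inferences (Theorem 2 and Corollary 2). This is the slowest growth that counting permits.
3. **A structural parameter.** If the futures of the environment have width $w$, then $n^2$ episodes force the hypothesis within a factor $w$ of the right size (Theorem 3). This factor is optimal up to polylogarithmic terms. For $w=1$, polynomial samples make TCIRL correct.

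## 2 Related Work

We first discuss learners that keep a minimal hypothesis, then certificates of size, and finally the techniques that we borrow.

### 2.1 Minimal Hypotheses

TCIRL inherits its synthesis loop from JIRP [22]. Similar loops learn a smallest DFA that separates two languages [10, 11, 17]. The recent algorithm of Laumen, Snel and Vaandrager [14] is of this kind. They bound its number of queries by $2^{O(n\log n)}$ for a fixed alphabet. Section 4.2 gives a matching lower bound for every algorithm that proposes only minimal consistent DFAs. Chen et al. [3] use stronger queries to learn a larger automaton first and minimize it afterwards. Our learner in Section 5.4 follows that order.

### 2.2 Samples and Certificates

When every word can be observed, DFAs have characteristic samples of polynomial size [9, 12]. The closest work on certifying size is by Kupferman, Lavee and Sickert [13]. They give polynomial non-interactive certificates that a language has no small DFA, and polynomial *interactive* certificates for separation. A sample that forces a large hypothesis is a non-interactive certificate for separation. We bound the size of these certificates from both sides, including approximate ones.

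Angluin's lower bound for equivalence queries [1] uses an adversarial teacher, whereas ours hold for the most helpful teacher. The inapproximability theorem of Pitt and Warmuth [21] concerns running time on a given sample. Our bounds concern the sample itself and need no complexity assumption.

### 2.3 Techniques

The lower bounds build on combination locks [18] and on comparison modulo random primes [8]. The upper bounds use the closed covers of Paull and Unger [20], test words from conformance testing [4], and a ball-growing argument in the style of Leighton and Rao [15].

## 3 Preliminaries

We recall the model of [5]. Rewards play no role and are omitted. We write $\lambda$ for the empty word and $G(u)$ for the state that a DFA $G$ reaches on $u$.

**Definition 1 (Two-Phase Process).** An *environment* consists of finite sets $S$ of base states and $A$ of actions, an initial distribution, two transition kernels $P_1,P_2$, and a labeling of transitions by sets of atomic propositions. A *cause* is a language $C$ of label sequences that is closed under extension and definable in $\mathrm{LTL}_f$. The next state is drawn from $P_2$ if the label sequence so far is in $C$, and from $P_1$ otherwise.

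Terminal states are absorbing and emit the empty label. A history is *attainable* if some choice of actions gives it positive probability, and *unterminated* if its last state is not terminal. The label sequence of an attainable history is an *episode*.

**Assumption 1 (Markers [5]).** There are propositions $\mathsf{rej}$ and $\mathsf{acc}$ with two properties.

1. *Soundness.* For every episode $u\sigma$, if $\mathsf{rej}\in\sigma$ then $u\notin C$, and if $\mathsf{acc}\in\sigma$ then $u\in C$.
2. *Completeness.* Let $u$ label an unterminated attainable history. If $u\notin C$, some episode $uv\sigma$ has $\mathsf{rej}\in\sigma$. If $u\in C$, some episode $u'\sigma$, with $u'$ a prefix of $u$, has $\mathsf{acc}\in\sigma$.

A *hypothesis* is a DFA whose accepting states have only accepting successors. It is *correct* if it agrees with $C$ on the label sequences of unterminated attainable histories. Throughout, $n$ is the least number of states of a correct hypothesis, and we assume $n\ge2$.

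A *sample* $X$ is a finite set of episodes, with total length $\|X\|$. A hypothesis is *consistent* with $X$ if, for every prefix $u\sigma$ of an episode in $X$, it rejects $u$ when $\mathsf{rej}\in\sigma$ and accepts $u$ when $\mathsf{acc}\in\sigma$. Let $\mathrm{opt}(X)$ be the least size of such a hypothesis.

**Definition 2 (Minimal Learner).** A *learner* maps each sample $X$ to a consistent hypothesis. It is *$\alpha$-minimal* if this hypothesis has at most $\alpha\cdot\mathrm{opt}(X)$ states. A sample is *characteristic* if the learner is correct on every sample that contains it.

TCIRL is 1-minimal, and each re-inference adds one episode to its sample. Every $\alpha$-minimal learner is wrong on $X$ whenever $\alpha\cdot\mathrm{opt}(X)<n$.

**Definition 3 (Domain).** The *domain* $D$ is the set of label sequences of paths that start in the support of the initial distribution, use transitions of positive $P_1$-probability, and avoid terminal states. Its *futures* are the languages $u^{-1}D$ for $u\in D$. We write $d$ for their number and $\Sigma$ for the labels that occur in $D$. The *width* $w\le d$ is the largest number of futures that are pairwise incomparable under inclusion.

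The domain is regular and prefix-closed, and it does not depend on the cause. A DFA over $\Sigma$ is extended to the remaining labels by self-loops. The next lemma translates between episodes and words of $D$.

**Lemma 1 (Episodes and Words).** *Let $H$ be a hypothesis.*

1. *$H$ is correct if and only if it agrees with $C$ on $D$.*
2. *If $H$ agrees with $C$ on every word of $D$ that is a prefix of an episode in $X$, then $H$ is consistent with $X$. In particular, $\mathrm{opt}(X)\le n$.*
3. *For every $u\in D$ there is an episode $\omega(u)$ of length at most $|u|+|S|n$ such that every hypothesis consistent with it agrees with $C$ on $u$.*

*Proof.* Call a word of $D$ *early* if none of its proper prefixes is in $C$. A history uses $P_1$ until its label sequence enters $C$. Hence the early words are exactly the label sequences of unterminated attainable histories that have no proper prefix in $C$. Every word of $D$, and every label sequence of an unterminated attainable history, is early or extends an early word in $C$. Both $C$ and the language of $H$ are closed under extension. So both conditions in (1) say that $H$ agrees with $C$ on the early words.

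A prefix followed by a marker labels an unterminated history. It is therefore early or extends an early word in $C$. Together with soundness, this gives (2).

For (3), first let $u\notin C$. Completeness gives an episode $uv\sigma$ with $\mathsf{rej}\in\sigma$, and a consistent hypothesis rejects $uv$ and hence $u$. Take $v$ shortest, and run a correct $n$-state hypothesis along a history that produces $uv\sigma$. No pair of a base state and a hypothesis state repeats along $v$, since the loop could be removed. Thus $|v\sigma|\le|S|n$. If $u\in C$, apply completeness to the early prefix of $u$ that lies in $C$. A consistent hypothesis then accepts some prefix of $u$, and hence $u$. ∎

We say that a sample *teaches* $Y\subseteq D$ if it contains $\omega(u)$ for every $u\in Y$.

For the lower bounds, we specify only $D$ and $C$. A DFA is *counter-free* if, for every state $q$ and word $v$, the sequence of states $q,qv,qv^2,\ldots$ is eventually constant. Counter-free DFAs, star-free expressions and $\mathrm{LTL}_f$ formulas define the same languages of nonempty words [6, 16].

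**Lemma 2 (Realization).** *Let $D$ be recognized by a partial DFA with $m$ states, all accepting. There is a deterministic environment with $2m+2$ base states and domain $D$ in which Assumption 1 holds for every cause.*

*Proof.* The actions are the letters. The base states are the pairs $(q,i)$ with $i\in\{1,2\}$, and two terminal states $\bot_1,\bot_2$. Start in $(q_0,1)$. Under $P_i$, action $\sigma$ leads from $(q,\cdot)$ to $(q\sigma,i)$ if $q\sigma$ is defined, and to $\bot_i$ otherwise. This transition has the label $\{\sigma,\mathsf{rej}\}$ for $i=1$ and $\{\sigma,\mathsf{acc}\}$ for $i=2$. Identifying $\{\sigma,\mathsf{rej}\}$ with $\sigma$ gives the domain $D$. Every step from a non-terminal state carries the marker of the active phase, so the markers are sound and complete. ∎

Our lower bounds therefore do not rely on markers being rare.

## 4 Lower Bounds

Both constructions give a large family of hypotheses that are too small to be correct. Each episode refutes only a tiny share of the family. We first fix the environment and vary the cause, and then let the environment grow.

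### 4.1 A Fixed Environment

The environment has three *modes* $T,E,Z$, starts in $T$, and has the letters $t,e,f,p,z$. Its transitions are

$$T\xrightarrow{t,e}T,\quad T\xrightarrow{f}E,\quad T\xrightarrow{z}Z,\qquad E\xrightarrow{t}E,\quad E\xrightarrow{e,p}T,\qquad Z\xrightarrow{t,f}Z,\quad Z\xrightarrow{p}T.$$

Lemma 2 realizes this domain with eight base states.

For $\ell,k\ge1$, the cause is the language of the DFA $\mathcal A$ in Table 1. Its states refine the modes by a *level* $1\le i\le\ell$, a *position* $0\le y\le2k$ and a *clock* $0\le x\le k$. It starts in $T(1,0)$. Level $\ell+1$ stands for the accepting sink $\top$, and a dash stands for a rejecting sink.

**Table 1.** The cause DFA $\mathcal A$, which has $O(\ell k)$ states.

| | $t$ | $e$ | $f$ | $p$ | $z$ |
|---|---|---|---|---|---|
| $T(i,y)$ | $T(i,\min(y+1,2k))$ | $T(i+1,0)$ | $E(i+1,0)$ if $y=2k-1$, else $E(1,0)$ | – | $Z(0)$ |
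| $E(i,x)$ | $E(i,\min(x+1,k))$ | $T(i+1,0)$ | – | $\top$ if $x=k$, else $T(1,0)$ | – |
| $Z(x)$ | $Z(\min(x+1,k))$ | – | $Z(0)$ | $\top$ if $x=k$, else $T(1,0)$ | – |

To see that $\mathcal A$ is counter-free, consider a run on $vvv\cdots$ that avoids both sinks. There are four cases.

- If $v\in t^*$, the position or clock saturates.
- If $v$ contains $p$ or $z$, that letter always leads to the same state.
- If $v\in\{t,f\}^*$ contains $f$, the run is in mode $Z$, where $f$ leads to $Z(0)$.
- Otherwise $v\in\{t,e,f\}^*$ contains $e$. After the first $e$, whether an $f$ raises the level depends only on its place in $v$. The level cannot rise forever, so some $f$ leads to $E(1,0)$ in every later copy of $v$.

In each case the state after a copy of $v$ is eventually constant.

A hypothesis can save states by storing the clock in the position, with an arbitrary offset at each level. The offsets then form a combination lock.

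**Theorem 1 (Fixed Environment).** *Let $s=\ell(2k+1)+1$. Then $s+k\le n\le s+k+1$, while $\mathrm{opt}(X)\le s$ for every sample with $\|X\|<(k+1)^\ell$.*

*Proof.* *Small hypotheses.* For $o\in\{0,\ldots,k\}^\ell$, let $H_o$ have the $s$ states $(i,y)$ and $\top$. It starts in $(1,0)$, and level $\ell+1$ again means $\top$. From $(i,y)$:

- $t$ leads to $(i,\min(y+1,2k))$;
- $e$ leads to $(i+1,0)$;
- $f$ leads to $(i+1,o_{i+1})$ if $y=2k-1$, and to $(1,o_1)$ otherwise;
- $p$ leads to $\top$ if $y\ge o_i+k$, and to $(1,0)$ otherwise;
- $z$ leads to $(1,o_1)$.

Run $\mathcal A$ and $H_o$ on a word of $D$ until one of them accepts. Let $j$ be the number of letters $t$ since the last other letter. The following invariant holds by induction.

- If $\mathcal A$ is in $T(i,y)$, then $H_o$ is in $(i,y)$.
- If $\mathcal A$ is in $E(i,x)$, then $x=\min(j,k)$ and $H_o$ is in $(i,\min(o_i+j,2k))$.
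- If $\mathcal A$ is in $Z(x)$, then $x=\min(j,k)$ and $H_o$ is in $(i,\min(o_i+j,2k))$ for some $i$.

Since $o_i+k\le2k$, both automata accept on $p$ exactly when $j\ge k$. The only possible disagreement is that $H_o$ reads $f$ in $(\ell,2k-1)$ while the mode is $Z$. It must then have climbed from level 1 within mode $Z$, so the word ends in

$$\sigma\;t^{2k-1-o_1}f\;t^{2k-1-o_2}f\cdots t^{2k-1-o_\ell}f,\qquad \sigma\in\{z,f\}.$$

Reading backwards from the last letter determines $o$. Each position of an episode therefore refutes at most one $H_o$. By Lemma 1(2), some $H_o$ is consistent with $X$ whenever $\|X\|<(k+1)^\ell$.

Redirecting the $z$-transitions of $H_o$ to a separate copy of $Z(0),\ldots,Z(k)$ removes the disagreement. Hence $n\le s+k+1$.

*Correct hypotheses.* Let $G$ be any DFA that agrees with $C$ on $D$. We use three tests.

First, suppose $u$ leads $\mathcal A$ to $T(i,\cdot)$ or $E(i,\cdot)$. Then $ue^j\in C$ exactly when $i+j>\ell$. So words of different levels lead $G$ to different states.

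Second, put $g(i,y)=G(e^{i-1}t^y)$. For $y<y'\le2k$, the suffix $t^{2k-1-y}fe^{\ell-i}$ is accepted from $g(i,y)$ and rejected from $g(i,y')$. So the $g(i,y)$ are $s-1$ distinct rejecting states. Call every other rejecting state *spare*.

Third, suppose $u$ leads $\mathcal A$ to $E(i,0)$ or $Z(0)$. The states $G(ut^x)$ for $0\le x\le k$ are rejecting and distinct, because $t^{k-x'}p$ separates $x$ from $x'>x$.

Assume that there are fewer than $k$ spare states, and let $u$ lead $\mathcal A$ to $E(i,0)$. At least two of the $k+1$ states $G(ut^x)$ are not spare, and by the first test they have the form $g(i,y)$. One of them has $y\le2k-1$. Therefore

$$G(ut^j)=g(i,2k-1)\quad\text{for some } j. \tag{1}$$

Now let $Q=\{G(zv):v\in\{t,f\}^*\}$. This set is closed under $t$ and $f$. All its states are rejecting, since every such $zv$ is in $D\setminus C$. By the third test, $Q$ contains some $g(i,y)$, and hence $G(e^{i-1}t^yf)$. The word $e^{i-1}t^yf$ is then not in $C$, so it leads $\mathcal A$ to some $E(i',0)$. By (1), $Q$ contains $g(i',2k-1)$.

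If $i'<\ell$, applying $f$ and (1) again shows that $Q$ contains $g(i'+1,2k-1)$. By induction it contains $g(\ell,2k-1)$, and hence $G(e^{\ell-1}t^{2k-1}f)$. This state is accepting, a contradiction. So $G$ has at least $k$ spare states and an accepting state, which gives $|G|\ge s+k$. ∎

**Corollary 1 (Cost of Minimality).** *In this environment, the following hold.*

1. *For $k=1$, TCIRL is wrong until its counterexamples have total length at least $2^{n/3-1}$. With episode limit $m$, it needs at least $2^{n/3-1}/m$ re-inferences.*
2. *For $\varepsilon<1/(3\ell+1)$, every $(1+\varepsilon)$-minimal learner is wrong on every sample with $\|X\|<(n/(2\ell+1))^\ell$. For fixed $\varepsilon<1/4$ and the largest such $\ell$, this bound is $n^{\Omega(1/\varepsilon)}$ as $k\to\infty$.*

*Proof.* For $k=1$ we have $n\le3\ell+3$, which gives (1). For (2), the bound $s\le(3\ell+1)k$ gives $(1+\varepsilon)s<s+k\le n$. Moreover, $n\le s+k+1\le(2\ell+1)(k+1)$. ∎

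The episode limit that [5] proves sufficient is polynomial in $n$ here. With that limit, TCIRL converges almost surely, but only after exponentially many SAT calls.

### 4.2 Growing Environments

We now formalize the example of Section 1. Fix $K\ge4$ and $R\ge1$. A *block* is a word

$$B_i(x,y)=t^ia^xb^y\sharp,\qquad 1\le y\le x\le K.$$

The word $B_1(x_1,y_1)\cdots B_R(x_R,y_R)\,z$ is *balanced* if $y_i=x_i$ for all $i$, and *unbalanced* if $y_i<x_i$ for all $i$. Let $D$ consist of the prefixes of these two kinds of words. A partial DFA for $D$ stores the round, the kind once it is known, and one counter. It has $O(R(R+K))$ states.

The cause is $C=\bigcup_{x\le K}B_1(x,x)\,\Sigma^*z\,\Sigma^*$. It is star-free and has a DFA with $O(K)$ states. The words of $D\cap C$ are exactly the balanced words.

**Theorem 2 (Growing Environment).** *We have $K\le n=O(K)$. Let $\pi\ge(\log_2K)^2$ be an integer with $r=\pi^3\le R$. Then $\mathrm{opt}(X)\le2r+4$ for every sample of fewer than $r^{r/6}$ episodes.*

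*Proof.* Let $G$ be a DFA with fewer than $K$ states. From any state and for any $i$, two words $t^ia^x$ and $t^ia^{x'}$ with $1\le x<x'\le K$ lead to the same state. So do the blocks $B_i(x,x)$ and $B_i(x',x)$. Repeating this in each round gives a balanced and an unbalanced word that reach the same state. Hence $G$ is wrong, and $n\ge K$.

For the second claim, draw $q_1,\ldots,q_r$ independently and uniformly from the first $\pi$ primes. The hypothesis has states $A_0,\ldots,A_{r+1}$, a counter modulo $q$ for each of these $\pi$ primes, a rejecting sink, and $\top$. It starts in $A_0$ and moves as follows.

- The letter $t$ leads from $A_i$ to $A_{\min(i+1,r+1)}$.
- For $1\le i\le r$, the letter $a$ leads from $A_i$ to the value 1 of the counter modulo $q_i$.
- In a counter, $a$ adds one and $b$ subtracts one. The letter $\sharp$ leads to $A_0$ from the value 0.
- The state $A_{r+1}$ loops on $a$ and $b$, and returns to $A_0$ on $\sharp$.
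- The letter $z$ leads from $A_0$ to $\top$, which is absorbing.

All other transitions lead to the rejecting sink. Each of the primes is at most $\pi^2$, so there are at most $(r+2)+\pi^3+2=2r+4$ states.

The only words of $D$ that this hypothesis misclassifies are the unbalanced words in which $q_i$ divides $x_i-y_i$ for every $i\le r$. A positive integer below $K$ has at most $\log_2K\le\sqrt\pi$ prime divisors. A given word is therefore misclassified with probability at most $\pi^{-r/2}=r^{-r/6}$. Each episode has at most one unbalanced word as a prefix. A union bound and Lemma 1(2) give a consistent choice of primes. ∎

**Corollary 2 (Slowest Growth).** *For large $K$, the following hold.*

1. *Let $R=K$, so that $|S|=O(n^2)$. For $B\ge2^{\log^7K}$, every sample of at most $B$ episodes has $\mathrm{opt}(X)=O(\log B/\log\log B)$. The hypothesis of TCIRL has $\Theta(\log B/\log\log B)$ states after $B$ re-inferences, and it first becomes correct after $n^{\Theta(n)}$ re-inferences.*
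2. *Let $R=\lceil\log_2K\rceil^6$. Every $(d/\log^{13}d)$-minimal learner is wrong on every sample of fewer than $2^{\log^6K}$ episodes. This number is superpolynomial in $|S|$ and $n$.*

*Proof.* For (1), let $r$ be the least cube with $r^{r/6}>B$. Then $r=\Theta(\log B/\log\log B)$ and $r\ge(\log_2K)^6$. If $r\le K$, Theorem 2 applies. Otherwise $\mathrm{opt}(X)\le n=O(r)$. In particular, a correct hypothesis requires $n^{\Omega(n)}$ episodes.

Conversely, TCIRL never repeats a hypothesis, and the sizes of its hypotheses never decrease. There are only $k^{O(k)}$ DFAs with at most $k$ states over a fixed alphabet. This gives the opposite bounds.

For (2), take $r=R$. Then $K\le d=O(K\log^6K)$ and $r^{r/6}\ge2^r$, and the samples in question have $\mathrm{opt}(X)=O(\log^6K)$. Hence $(d/\log^{13}d)\cdot\mathrm{opt}(X)<K\le n$. ∎

*Connection to separating automata.* The proof that $n\ge K$ applies to arbitrary DFAs. Consider any algorithm that learns a separator of $D\cap C$ and $D\setminus C$ and proposes only DFAs of minimum size consistent with its answers so far. For $R=K$, it needs $n^{\Omega(n)}$ membership and validity queries in total, whatever counterexamples it receives. The bound of [14, Theorem 1] on the total number of queries is thus tight up to the constant in the exponent.

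*The instance is easy for other learners.* By Lemma 1, the bounds depend on the environment only through $D$. So we may let the environment choose the kind by a fair coin and draw each admissible pair $(x_i,y_i)$ uniformly. Let the base state record the kind, the round, its pair, and the place in the block, and let every step carry a marker. This record determines the phase, and each of its values occurs in an episode with probability at least $1/(2K^2)$. For $R=K$, a table of the marker that follows each value is complete after $O(K^2\log K)$ episodes with high probability. TCIRL still needs $K^{\Omega(K)}$ episodes.

## 5 Upper Bounds

We now construct samples that force a large hypothesis. We first describe hypotheses by the sets of histories that their states represent. We then treat the width and the factor $1+\varepsilon$, and finally turn both results into a learner.

### 5.1 Classes and Bundles

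The *class* of $u\in D\setminus C$ is $[u]=(u^{-1}D,\;u^{-1}(D\cap C))$. We write a class as $c=(F_c,U_c)$. For $c=[u]$ and $v\in F_c\setminus U_c$, put $cv=[uv]$. This does not depend on the choice of $u$.

The class of $u$ is determined by its future and by the rejecting state that a correct $n$-state hypothesis reaches on $u$. So each future belongs to at most $n-1$ classes.

Two classes *conflict* if some *witness* $v\in F_c\cap F_{c'}$ lies in exactly one of $U_c$ and $U_{c'}$. If $v$ is a witness for $[u]$ and $[u']$, a DFA that is right on $uv$ and $u'v$ sends $u$ and $u'$ to different states.

A *bundle* is a set of classes without conflicts. Distinct classes with the same future conflict. So a bundle has at most $d$ elements, and there are at most $n^d$ bundles. For a bundle $\beta$ and a word $v$, put

$$\beta v=\{cv:\ c\in\beta,\ v\in F_c\setminus U_c\}.$$

This is again a bundle, since a witness $v'$ for $cv$ and $c'v$ gives the witness $vv'$ for $c$ and $c'$. Also $(\beta v)v'=\beta(vv')$, because each $F_c\setminus U_c$ is prefix-closed.

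The next lemma is the closed-cover construction of [20], stated for hypotheses.

**Lemma 3 (Closed Cover).** *Let $\mathcal K$ be a family of bundles, one of which contains $[\lambda]$. Suppose that for all $\beta\in\mathcal K$ and $\sigma\in\Sigma$, some member of $\mathcal K$ contains $\beta\sigma$. Then $n\le|\mathcal K|+1$.*

*Proof.* Take the members of $\mathcal K$ as rejecting states, add an accepting sink $\top$, and start in a member that contains $[\lambda]$. On $\sigma$, move from $\beta$ to $\top$ if $\sigma\in U_c$ for some $c\in\beta$. Otherwise move to a member that contains $\beta\sigma$.

Suppose $u\in D\setminus C$ leads to a member $\beta$ that contains $[u]$, and let $u\sigma\in D$. If $u\sigma\in C$, the automaton moves to $\top$. If not, no $c\in\beta$ has $\sigma\in U_c$, since it would conflict with $[u]$. The next state then contains $[u\sigma]$. By induction, the hypothesis agrees with $C$ on $D$. ∎

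### 5.2 Nested Futures

If one future contains another, a state that serves the larger one can serve the smaller one at no cost. Only incomparable futures leave room for the constructions of Section 4.

**Theorem 3 (Width).**

1. *There is a sample of at most $n^2$ episodes all of whose supersets $X$ satisfy $\mathrm{opt}(X)\ge1+(n-1)/w$.*
2. *If $w=1$, there is a sample of $O(|\Sigma|n^2)$ episodes that is characteristic for every 1-minimal learner.*

*Proof.* Write $c\preceq c'$ if $F_c\subseteq F_{c'}$ and $U_c=U_{c'}\cap F_c$. This is a partial order. Two classes with nested futures either conflict or are comparable. If $c\preceq c'$ and $\sigma\in F_c\setminus U_c$, then $c'\sigma$ is defined and $c\sigma\preceq c'\sigma$.

For each maximal class $c'$, the set $\{c:c\preceq c'\}$ is a bundle, and these bundles satisfy Lemma 3. So there are at least $n-1$ maximal classes. By Dilworth's theorem [7], the futures split into $w$ chains. One chain carries $k\ge(n-1)/w$ maximal classes. These conflict pairwise, so $k\le n-1$.

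Choose a shortest word $u_c$ in each of these classes. Teach every $u_c$, the words $u_cv$ and $u_{c'}v$ for a shortest witness $v$ of each pair, and a shortest word of $D\cap C$. These are at most $k^2+1\le n^2$ words. They force $k$ rejecting states and one accepting state, which proves (1).

For (2), we have $k=n-1$, and the chosen classes are all the maximal ones. Also teach every $x\in D$ that equals $\lambda$ or some $u_c\sigma$. For each such $x\notin C$ and each maximal $c'$ that conflicts with $[x]$, teach $xv$ and $u_{c'}v$ for a shortest witness $v$.

Let $G$ be a hypothesis with at most $n$ states that is right on all these words. Its rejecting states are exactly the states $G(u_c)$. For each $x\notin C$ as above, $G(x)=G(u_{c'})$ for some $c'$ that does not conflict with $[x]$. Since the futures are nested and $c'$ is maximal, $[x]\preceq c'$.

We show by induction that every $u\in D\setminus C$ has $G(u)=G(u_c)$ for some maximal $c\succeq[u]$. The case $u=\lambda$ was just shown. Let $u\sigma\in D$, so that $u_c\sigma\in D$ and $G(u\sigma)=G(u_c\sigma)$. If $u\sigma\in C$, then $u_c\sigma\in C$, and this state is accepting. Otherwise it equals $G(u_{c'})$ with $[u\sigma]\preceq[u_c\sigma]\preceq c'$. Hence $G$ is correct. ∎

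Since $w\le d$, Corollary 2(2) shows that the factor $w$ in part (1) is optimal up to polylogarithmic terms, even for samples of any polynomial size.

The traffic example of [5] has width one when labels record only the action, as in its implementation. Its domain consists of the words over hold $h$ and advance $a$ with no factor $aa$. The two futures are $\{\lambda\}\cup hD$ and $D$, and the first is contained in the second.

### 5.3 Approximate Minimality

For exact minimality, teaching all short words matches Corollary 1(1).

**Proposition 1 (Exact Minimality).** *A sample that teaches all words of $D$ of length at most $2dn$ is characteristic for every 1-minimal learner. In a fixed environment, it has total length $2^{O(n)}$.*

*Proof.* The learner returns a hypothesis $G$ with at most $n$ states. The languages $L(G)\cap D$ and $C\cap D$ have DFAs with at most $dn+1$ states each. Inequivalent DFAs with $m_1$ and $m_2$ states differ on a word of length at most $m_1+m_2-2$ [18]. So the two languages are equal. ∎

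The next theorem shows that only the last few states are this expensive. A hypothesis that passes a polynomial set of tests may still be wrong, but few additional states suffice to repair it. We follow the bundles at its states through $r$ stages and repair it at a stage where few new bundles appear. One stage must reach every bundle that any word can reach, so it consists of whole words rather than single letters.

**Theorem 4 (Approximate Minimality).** *For every integer $r\ge1$, there is a sample of at most $d^2n^{2dr+2}$ episodes all of whose supersets $X$ satisfy*

$$n\le\left(1+\frac{2^d}{r}\right)\mathrm{opt}(X).$$

*Each of its episodes has length at most $rn^d+(dn)^2+|S|n$.*

*Proof.* For every pair of bundles $(\beta,\beta')$ such that $\beta'=\beta v$ for some $v$, put a shortest such $v$ into a set $W$. Then $\lambda\in W$ and $|W|\le n^{2d}$, and the words of $W$ are shorter than $n^d$.

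Let $V$ contain $\lambda$, a shortest word of $D\cap C$, and a shortest witness for each pair of conflicting classes. There are fewer than $dn$ classes, so $V$ has at most $(dn)^2$ words, each of length at most $(dn)^2$. The sample teaches

$$Y=W^rV\cap D,$$

and Lemma 1(3) gives the stated sizes.

Let $G$ be a hypothesis that is right on $Y$, with $k$ rejecting states. It accepts a word of $Y$, so $k\le|G|-1$. For $0\le j\le r$ and each rejecting state $g$, define

$$\beta_j(g)=\{[u]:\ u\in W^j\cap(D\setminus C),\ G(u)=g\}.$$

This is a bundle. Indeed, if two of its classes $[u]$ and $[u']$ had a witness $v\in V$, then $G$ would be wrong on one of the words $uv,u'v\in Y$.

Let $\mathcal T_j$ be the family of all subsets of the bundles $\beta_j(g)$. Since $\lambda\in W$, we have $\mathcal T_0\subseteq\cdots\subseteq\mathcal T_r$. Moreover, $|\mathcal T_r|\le2^dk$. So we can fix $j<r$ with

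$$|\mathcal T_{j+1}\setminus\mathcal T_j|\le 2^dk/r.$$

We claim that $\beta_j(g)v\in\mathcal T_{j+1}$ for every rejecting state $g$ and *every* word $v$. By the choice of $W$, we have $\beta_j(g)v=\beta_j(g)v'$ for some $v'\in W$. If this bundle is empty, the claim holds. Otherwise each of its elements has the form $[uv']$, where $uv'\in W^{j+1}\cap(D\setminus C)$ and $G(u)=g$. All these words $uv'$ lead $G$ to one state $g'$, which is rejecting because they belong to $Y$. Hence $\beta_j(g)v\subseteq\beta_{j+1}(g')$, which proves the claim.

Let $\mathcal K$ consist of the bundles $\beta_j(g)$ and of all bundles $\beta_j(g)v$ that are not in $\mathcal T_j$. By the claim, $|\mathcal K|\le k+2^dk/r$.

The member $\beta_j(G(\lambda))$ contains $[\lambda]$. Every member has the form $\beta_j(g)v$, so its successor on $\sigma$ is $\beta_j(g)v\sigma$. This successor is either a member itself, or it lies in $\mathcal T_j$ and is contained in some member $\beta_j(g')$. Lemma 3 now gives

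$$n\le1+k\left(1+\frac{2^d}{r}\right)\le\left(1+\frac{2^d}{r}\right)|G|.\qquad∎$$

With $r=\lceil2^d/\varepsilon\rceil$, a sample of total length $n^{O(1/\varepsilon)}$ forces the right size up to a factor $1+\varepsilon$ in every fixed environment. By Theorem 1, the exponent must grow linearly in $1/\varepsilon$.

### 5.4 Postponing Minimization

A hypothesis of nearly the right size need not be correct. To obtain a learner, we first remove the freedom outside the domain and minimize only afterwards. This requires knowing $D$. Constraining the synthesis by a known regular language resembles the use of advice in [19].

**Corollary 3 (Learning with Slack).** *Suppose that $D$ is known. For every $\alpha\ge1$ there is an $\alpha$-minimal learner with the following properties.*

1. *If $\alpha\ge w$, it has a characteristic sample of $O(|\Sigma|d^2n^2)$ episodes.*
2. *If $\alpha=1+\varepsilon$ with $0<\varepsilon\le1$, it has a characteristic sample of total length $n^{O(1/\varepsilon)}$ in every fixed environment.*

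*On every superset of these samples, it returns a correct hypothesis with exactly $n$ states.*

*Proof.* On a sample $X$, compute a smallest consistent hypothesis $H^+$ that accepts all of $\Sigma^*\setminus D$. Then compute a smallest hypothesis $H'$ that agrees with $H^+$ on $D$. Return $H'$ if it is consistent with $X$ and $|H'|\le\alpha\cdot\mathrm{opt}(X)$. Otherwise return any smallest consistent hypothesis. This learner is $\alpha$-minimal.

The language $C^+=(C\cap D)\cup(\Sigma^*\setminus D)$ is closed under extension. It has a DFA with at most $dn$ states, namely the classes and $\top$. Its minimal DFA is a correct hypothesis, so $H^+$ is no larger.

Apply the proof of Theorem 3(2) to the language $C^+$ and the domain $\Sigma^*$, which has width one. It gives $O(|\Sigma|d^2n^2)$ test words of length polynomial in $dn$. By construction, $H^+$ is right on the test words outside $D$. Teach those inside $D$. Then $H^+$ recognizes $C^+$ over $\Sigma$, so $H'$ is correct and has $n$ states.

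Adding the sample of Theorem 3(1) or Theorem 4 ensures $n\le\alpha\cdot\mathrm{opt}(X)$, so the learner returns $H'$. ∎

The lower bounds of Section 4 also apply to learners that know $D$. The improvement therefore comes from the slack, and knowledge of $D$ alone would not give it.

## 6 Conclusion

The freedom of a hypothesis on impossible label sequences does not affect the limit of TCIRL, but it can determine how long that limit takes to reach. In a fixed environment, the worst-case cost of exact minimality is $2^{\Theta(n)}$, and that of minimality up to a factor $1+\varepsilon$ is $n^{\Theta(1/\varepsilon)}$. In environments of polynomial size, the counting argument behind the convergence proof of [5] is tight up to the constant in the exponent, for every exploration policy. Nested futures rule out these effects, and postponing minimization reaches a minimal correct hypothesis from a polynomial sample.

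*Limitations and future work.* The lower bounds concern exact recovery of the cause. A minimal hypothesis consistent with polynomially many independent episodes is still accurate on most episodes from the same distribution [2], and we prove no lower bound on the loss of return. The upper bounds concern chosen episodes, which random exploration may take exponentially long to produce. The exponent in Theorem 4 depends exponentially on $d$ for fixed $\varepsilon$, and we do not know the best dependence. It also remains open which environments of width above one admit polynomial samples for exact minimality.

## References

1. Angluin, D.: Negative results for equivalence queries. Machine Learning 5, 121–150 (1990)
2. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Inf. Process. Lett. 24(6), 377–380 (1987)
3. Chen, Y.-F., Farzan, A., Clarke, E.M., Tsay, Y.-K., Wang, B.-Y.: Learning minimal separating DFA's for compositional verification. In: TACAS (2009)
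4. Chow, T.S.: Testing software design modeled by finite-state machines. IEEE Trans. Softw. Eng. 4(3), 178–187 (1978)
5. Corazza, J., Kaminskyi, D., Lutz, S., Nossol, P., Partovi Aria, H., Xu, Z., Neider, D.: Temporal-causal inference for reinforcement learning via automata learning. arXiv:2609.07461 (2026)
6. De Giacomo, G., Vardi, M.Y.: Linear temporal logic and linear dynamic logic on finite traces. In: IJCAI (2013)
7. Dilworth, R.P.: A decomposition theorem for partially ordered sets. Ann. Math. 51(1), 161–166 (1950)
8. Freivalds, R.: Probabilistic machines can use less running time. In: IFIP Congress (1977)
9. Gold, E.M.: Complexity of automaton identification from given data. Inf. Control 37(3), 302–320 (1978)
10. Grinchtein, O., Leucker, M., Piterman, N.: Inferring network invariants automatically. In: IJCAR (2006)
11. Gupta, A., McMillan, K.L., Fu, Z.: Automated assumption generation for compositional verification. Formal Methods Syst. Des. 32(3), 285–301 (2008)
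12. de la Higuera, C.: Characteristic sets for polynomial grammatical inference. Machine Learning 27, 125–138 (1997)
13. Kupferman, O., Lavee, N., Sickert, S.: Certifying DFA bounds for recognition and separation. In: ATVA (2021). arXiv:2107.01566
14. Laumen, J., Snel, L., Vaandrager, F.: An $L^{\#}$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294 (2026)
15. Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM 46(6), 787–832 (1999)
16. McNaughton, R., Papert, S.: Counter-Free Automata. MIT Press (1971)
17. Moeller, M., Wiener, T., Solko-Breslin, A., Koch, C., Foster, N., Silva, A.: Automata learning with an incomplete teacher. In: ECOOP (2023)
18. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies, pp. 129–153. Princeton University Press (1956)
19. Neider, D., Gaglione, J.-R., Gavran, I., Topcu, U., Wu, B., Xu, Z.: Advice-guided reinforcement learning in a non-Markovian environment. In: AAAI (2021)
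20. Paull, M.C., Unger, S.H.: Minimizing the number of states in incompletely specified sequential switching functions. IRE Trans. Electron. Comput. EC-8(3), 356–367 (1959)
21. Pitt, L., Warmuth, M.K.: The minimum consistent DFA problem cannot be approximated within any polynomial. J. ACM 40(1), 95–142 (1993)
22. Xu, Z., Gavran, I., Ahmad, Y., Majumdar, R., Neider, D., Topcu, U., Wu, B.: Joint inference of reward machines and policies for reinforcement learning. In: ICAPS (2020)
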